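# Recycled Projections for Equality-constrained Bilevel Optimization: Optimal Rates and the Price of Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-efficient methods for equality-constrained bilevel optimization save projections by skipping them. However, projection onto an affine set is an affine map, so every computed projection can also be reused. This paper determines how much reuse saves, in terms of the effective rank of the curvature of the objectives. Suppose that the curvature, apart from a lower-level ridge term, is dominated by a matrix of bounded trace, as it is for linear predictors. Our method then finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-2})$ samples and only $O(\epsilon^{-1/2})$ projections, in any dimension. This is the square root of the number of steps of noiseless gradient descent. If the lower-level constraint moves with the upper-level variable, the lower-level count becomes $O(\epsilon^{-2/3})$. We prove that these exponents are optimal among randomized algorithms, so coupling through a constraint costs strictly more than coupling through an objective. We also obtain the optimal exponents under slower spectral decay.

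## 1 Introduction

Projected gradient methods enforce a constraint by projecting after every step. When a projection requires a large linear solve, the number of projections can matter more than the number of gradients. The cost is especially visible in bilevel problems. There the upper level (UL) and the lower level (LL) have their own constraints, and the UL gradient itself contains LL projections.

Xiao, Shen, Yin and Chen (2022) studied this cost for the problem

$$
\min_{x\in\mathcal X}F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y). \tag{1}
$$

Here $f=\mathbb E_\xi f(\cdot\,;\xi)$, $g=\mathbb E_\phi g(\cdot\,;\phi)$, $\mathcal X=\{x:Bx=e\}$ and $\mathcal Y(x)=\{y:Ay+h(x)=c\}$. The matrices may be rank deficient and $h$ may be nonlinear.

Their method AiPOD makes the squared projected gradient at most $\epsilon$ with $\tilde O(\epsilon^{-2})$ samples and projections. Its variants E-AiPOD and E2-AiPOD skip most of the projections. With large batches the total falls to $\tilde O(\epsilon^{-1})$, the number of steps of noiseless descent.

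None of these methods uses the fact that an affine map evaluated at some points is known on their whole affine hull. This suggests a question.

> *How many projections does equality-constrained bilevel optimization need if no projection is ever thrown away?*

In dimension $d$, about $d$ projections reveal the constraint, so the question concerns large $d$. We answer it with upper and lower bounds that depend on effective ranks and not on the dimension.

### 1.1 Contributions

Let $\Delta$ be the initial gap. Let $r_x$ and $r_y$ bound the traces of matrices that dominate the curvature in $x$ and in $y$; see Section 2.3.

- **C1)** We propose R-AiPOD, which stores its projections and descends on the bilevel problem restricted to the stored directions. It uses $O(\sqrt{r_x\Delta/\epsilon})$ UL projections. The LL constraint adds $O(\sqrt{r_y\Delta/\epsilon})$ projections if $h=0$ and $O(r_y^{1/3}(\Delta/\epsilon)^{2/3})$ in general, plus a logarithmic start-up cost. The sample complexity remains $\tilde O(\epsilon^{-2})$. The method does not know the dominating matrices.
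- **C2)** We prove matching lower bounds for each of the three rates, up to a logarithmic factor at the UL and constants at the LL. The LL bounds allow exponentially many exact gradient evaluations.
- **C3)** We extend both results from the trace to all higher Schatten norms. We also show that the bounded-trace case contains bilevel learning with linear predictors.

### 1.2 Technical challenges

- **T1)** The directions of large curvature are unknown and cannot be read from a single Hessian. The analysis can use only the orthogonality of successive new directions.
- **T2)** Restricting the LL changes the UL objective. The usual bias bound through $\|y-y^*(x)\|$ is too weak here. We measure errors in a curvature seminorm and bound the objective error by a product of primal and adjoint residuals.
- **T3)** Every curved dimension of a hard instance consumes effective rank. Our instances therefore have dimension nearly linear in the number of projections, although the algorithm may take far more gradients than there are dimensions.

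| | AiPOD | E-AiPOD | E2-AiPOD | Large batch | **R-AiPOD** | **Lower bound** |
|---|---|---|---|---|---|---|
| UL | $\epsilon^{-2}$ | $\epsilon^{-2}/T$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| LL, $h=0$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}/T^{3/4}$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| LL, general $h$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}/T^{3/4}$ | / | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ |

*Table 1: Projection counts up to logarithms. All methods use $\tilde O(\epsilon^{-2})$ samples. The first three columns are as stated by Xiao et al. (2022), with $T\lesssim\epsilon^{-1}$; see the remark in Section 3.2. The last two columns concern bounded trace, which the others neither require nor exploit.*

### 1.3 Related works

**Projection-efficient optimization.** Skipping with a correction term is due to Mishchenko et al. (2022). The order $\epsilon^{-1}$ is the iteration count of large-batch bilevel descent (Ji et al., 2021). Up to logarithms, it is also attained for deterministic problems with LL equalities (Kornowski et al., 2024) and for consensus constraints (Yang et al., 2023). Hamaguchi et al. (2026) prove that deterministic methods need $\Omega(\epsilon^{-1})$ projections onto a general convex set, using an objective with full-rank curvature. Smooth nonconvex minimization needs $\tilde\Omega(\epsilon^{-1})$ gradients already in dimension six (Ou, 2026). Accordingly, our method saves projections without shortening the descent.

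**Subspace methods and spectral decay.** Searching the span of past gradients is classical; see Narkiss and Zibulevsky (2005). Krylov recycling (Parks et al., 2006) was applied to hypergradients and evaluated numerically by Ehrhardt et al. (2024). Our LL scheme follows the idea of trust-region reduced-basis methods (Yue and Meerbergen, 2013; Qian et al., 2017). Our product-of-residuals estimate is of the dual-weighted type (Becker and Rannacher, 2001).

Matrix smoothness is used, for example, by Safaryan et al. (2021). The closest complexity result is that of Liu et al. (2023), who bound gradient counts by Schatten norms of the Hessian. For single-level nonconvex problems with a Lipschitz Hessian of bounded nuclear norm, their rate is $\tilde O(\epsilon^{-5/6})$ in our normalization. We know of no earlier version of the rates in C1.

**Lower bounds.** We build on the zero-chains of Carmon et al. (2020), and on the idea of making each link cost one expensive operation (Arjevani and Shamir, 2015). Smooth gates that single out the end of a chain appear in Arjevani et al. (2023); see also Pan and Yang (2026). Our addition is to route all links through two reusable blocks of bounded norm, which resolves T3.

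## 2 R-AiPOD: A Recycling Variant of AiPOD

This section fixes the oracle model, develops the algorithm and states its guarantee.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_V$ for the orthogonal projector onto a subspace $V$. Let $g$ be $\mu$-strongly convex in $y$, and define

$$
P_x=I-B^\dagger B,\qquad P=I-A^\dagger A,\qquad m(x)=A^\dagger(c-h(x)),\qquad G=\nabla_yg-\mu y .
$$

Then $\operatorname{Proj}_{\mathcal Y(x)}(v)=Pv+m(x)$. A point $x\in\mathcal X$ is **$\epsilon$-stationary** if $\|P_x\nabla F(x)\|^2\le\epsilon$.

The algorithm knows $h$, $c$ and a point $x^0\in\mathcal X$. It accesses $A$ and $B$ only through the operations that AiPOD uses:

- a **UL projection** maps $v$ to $P_xv$;
- an **LL projection** maps $(v,v')$ to $(Pv,\ A^{\dagger\top}v,\ A^\dagger v')$.

### 2.2 Algorithm development

**Recycle LL projections.** We store a subspace $D\subset\mathbb R^{d_y}$ that is *invariant*, meaning $PD\subset D$. Then $\Pi_D$ commutes with $P$. For an orthonormal basis $(v_i)$ of $D$ we also store $Pv_i$ and $A^{\dagger\top}v_i$. Since $A^{\dagger\top}P=0$, one LL projection at $v$ suffices to add both $v$ and $Pv$ to $D$.

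The stored data determine $P\Pi_D$. They also determine $\Pi_Dm(x)=\sum_i\langle A^{\dagger\top}v_i,c-h(x)\rangle v_i$ for every $x$. Hence no projection is needed to work with the *reduced problem*

$$
F_D(x):=f(x,y_D(x)),\qquad y_D(x):=\arg\min_{y\in\Pi_D\mathcal Y(x)}g(x,y).
$$

For $D=\mathbb R^{d_y}$ this is (1). The next two lemmas hold under the assumptions of Section 2.3 and are proved in Appendix A.

**Lemma 1 (Reduced gradient).** *Let $\Pi=\Pi_D$ and $G_D=G(x,y_D)$. Evaluate $H=\nabla_yG$ and all other derivatives at $(x,y_D)$. The equations*

$$
b_D=\nabla_yf+Hu_D,\qquad u_D=-\mu^{-1}P\Pi b_D \tag{2}
$$

*have a unique solution, and*

$$
y_D=\Pi m-\mu^{-1}P\Pi G_D,\qquad \nabla F_D=\nabla_xf+(\nabla_xG)^\top u_D+(\nabla m)^\top\Pi b_D. \tag{3}
$$

Thus the reduced problem is exact at $x$ if $D$ contains $m$, $G_D$ and $b_D$. These are the vectors we project.

**Lemma 2 (Estimation).** *Given $(x,D)$, a procedure* Estimate *returns $\hat d,\hat G,\hat b$ within distance $\eta\le1$ of $\nabla F_D(x),G_D(x),b_D(x)$ with probability at least $1-\delta'$. It uses no projection and $\tilde O(1+\sigma^2/\eta^2)$ samples. The hidden logarithms are in $1/\eta$, $1/\delta'$ and $1+\|x-x^0\|$.*

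**Recycle UL projections.** We also store a subspace $S\subset\operatorname{Ker}B$, and project only after descent within $S$ has stalled. Before joining $S$, each new direction is followed on its own until its slope becomes small.

Set $\zeta=\sqrt\epsilon$. The three routines share the variables $x,D,\hat d,\hat G,\hat b$.

**Algorithm 1: R-AiPOD**, with step length $\alpha$, tolerance $\eta$ and period $T$.

1. Set $x=x^0$, $S=\{0\}$ and $D=\{0\}$. Call Estimate, then Refresh.
2. Call Descend($S$).
3. Compute $q=P_x\hat d-\Pi_S\hat d$ with one UL projection. If $\|q\|\le\zeta/2$, return $x$.
4. Call Descend($\operatorname{span}q$), add $q$ to $S$, and go to 2.

**Algorithm 2: Descend($V$).** While $\|\Pi_V\hat d\|>\zeta/4$, perform the following *round*.

1. Set $x\leftarrow x-\alpha\,\Pi_V\hat d/\|\Pi_V\hat d\|$ and call Estimate. Repeat until $T$ steps are made or $\|\Pi_V\hat d\|\le\zeta/8$.
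2. Call Refresh.

**Algorithm 3: Refresh.**

1. *Enlarge* $D$ by $m(x),\hat G,P\hat G,\hat b,P\hat b$, using at most four LL projections. Call Estimate.
2. If $\operatorname{dist}(\hat G,D)+\operatorname{dist}(\hat b,D)>6\eta$, go to 1.

### 2.3 Theoretical analysis

Let $U$ and $Z$ be matrices with $\|U\|,\|Z\|\le1$. For $z=(x,y)$ define the seminorm $|z|=\|Ux\|+\|Zy\|$.

**Assumption 1.** The maps $f,G,m$ are continuously differentiable and $\|\nabla f\|\le\ell$. For all arguments,

$$
\begin{aligned}
&|\langle\nabla f(z)-\nabla f(z'),d\rangle|\le\ell\,|z-z'|\,|d|,\\
&|\langle\nabla G(z)d,v\rangle|\le\ell\,|d|\,\|Zv\|,\qquad \|(\nabla G(z)-\nabla G(z'))d\|\le\ell\,|z-z'|\,|d|,\\
&\|\nabla m(x)d\|\le\ell\|Ud\|,\qquad \|(\nabla m(x)-\nabla m(x'))d\|\le\ell\,\|U(x-x')\|\,\|Ud\|.
\end{aligned}
$$

**Assumption 2.** Each $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3.** The samples of $\nabla f$, $\nabla_yg$, $\nabla_{xy}g$ and $\nabla_{yy}g$ are unbiased, with mean squared error at most $\sigma^2$.

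**Assumption 4.** Each $\mathcal Y(x)$ is nonempty, $F(x^0)-\inf_{\mathcal X}F\le\Delta$, and $\|m(x^0)\|,\|G(x^0,0)\|\le\ell$.

With $U=Z=I$, these conditions cover every problem of Xiao et al. (2022) whose objective is bounded below. Smaller matrices record where the curvature lies. Fix $p\in[2,\infty)$. The **effective ranks** are numbers $r_x,r_y$ that bound the sums of the $p$-th powers of the singular values of $U$ and $Z$. For $p=2$ they bound $\operatorname{tr}U^\top U$ and $\operatorname{tr}Z^\top Z$. Define

$$
K=\frac\Delta\epsilon,\qquad N_a(r)=r^{\frac a{p+a}}K^{\frac p{p+a}},\qquad a=\begin{cases}2&\text{if }h=0,\\1&\text{otherwise.}\end{cases}
$$

**Theorem 1 (Complexity of R-AiPOD).** *Suppose that Assumptions 1–4 hold, $\epsilon\le1$ and $1\le r_x,r_y\le K$. Choose $\alpha,\eta=\Theta(\sqrt\epsilon)$ as in (7), and $T=\lceil(K/r_y)^{a/(p+a)}\rceil$. With probability at least $1-\delta$, R-AiPOD returns an $\epsilon$-stationary point using*

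- *$O(N_2(r_x))$ UL projections,*
- *$O(N_2(r_x)+N_a(r_y)+\log(2/\epsilon))$ LL projections,*
- *$\tilde O(K(1+\sigma^2/\epsilon))$ samples.*

*The constants depend only on $\ell,\mu,p$, and $\delta$ enters only logarithmically in the sample count. If $B=0$ and we start from $S=\mathbb R^{d_x}$, the LL count is $O(N_a(r_y)+\log(2/\epsilon))$, with no condition on $r_x$.*

The proof is in Appendix B. For $p=2$ we have $N_2(r)=\sqrt{rK}$ and $N_1(r)=r^{1/3}K^{2/3}$, and the rates have a simple explanation.

New directions are orthogonal, so $U$ or $Z$ shrinks a typical one of the first $k$ by a factor $\theta\lesssim\sqrt{r/k}$. The curvature along a new UL direction is then about $\theta^2$, and it can be followed for $\theta^{-2}$ steps.

When $h=0$, the unexplored part of the LL constraint is both driven and observed through $Z$. The reduced problem therefore stays accurate for $\theta^{-2}$ steps. A coupling constraint moves $y$ directly, which removes one factor of $\theta$. Solving $k\theta^{-a}=K$ gives $k=N_a(r)$.

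## 3 Lower Bounds: The Price of Coupling Constraints

This section shows that none of the three exponents can be improved.

### 3.1 Construction

The hard instance hides a random orthogonal matrix $M$ in the constraint. Its objective is a chain of $J$ links. Reaching link $j$ reveals a random key $q_j$. The link opens only when a designated block of variables is aligned with $Mq_j$, and finding that vector requires a projection.

All links share the same two blocks for the key and its image. These blocks are truncated to bounded norm, so the algorithm cannot amplify a weak correlation learned from earlier projections. As a result, $M$ needs dimension only linear in $J$.

### 3.2 Theoretical analysis

**Theorem 2 (Lower bounds).** *There are $\ell,c_0>0$, depending only on $p$, with the following property. Let $\mu=1$, $\sigma=0$, $\epsilon\le\Delta\le1$ and $1\le r\le K$. Consider a randomized algorithm that knows $U$ and $Z$ and evaluates $f$, $g$ and all their derivatives at no more than $Q\ge2$ points. Suppose it finds an $\epsilon$-stationary point with probability at least $1/2$ on every problem that satisfies Assumptions 1–4 and lies in the indicated class. Then its worst-case projection count obeys the following bounds.*

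1. *For the class $r_x\le r$, $Z=0$, it needs $\lfloor c_0N_2(r)\log^{-2/(p+2)}(QK)\rfloor$ UL projections.*
2. *For the class $r_y\le r$, $B=0$, $h=0$, it needs $\lfloor c_0N_2(r)\rfloor$ LL projections, provided $\log Q\le N_2(r)$.*
3. *For the class $r_y\le r$, $B=0$, $h$ linear, it needs $\lfloor c_0N_1(r)\rfloor$ LL projections, provided $\log Q\le N_1(r)$.*

The proof is in Appendix C. Combining the theorems gives the answer to our question.

**Corollary 1.** *Fix the effective rank of the constrained level, leave the other level unconstrained, and allow a sufficiently large polynomial number of samples. The optimal number of projections is*

$$
\tilde\Theta\big(\epsilon^{-\frac p{p+2}}\big)\ \text{at the UL},\qquad \Theta\big(\epsilon^{-\frac p{p+2}}\big)\ \text{at the LL with }h=0,\qquad \Theta\big(\epsilon^{-\frac p{p+1}}\big)\ \text{at the LL with coupling}.
$$

**Remark.** All exponents tend to $1$ as $p\to\infty$. Hence some spectral decay is necessary for a dimension-free polynomial improvement on $\epsilon^{-1}$. In particular, the LL count stated for E-AiPOD cannot hold with dimension-free constants up to $T\approx\epsilon^{-1}$. The LL stepsize used in the appendix of Xiao et al. (2022) leads to the count $\epsilon^{-3/2}/T^{1/2}$, which is consistent with Theorem 2.

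## 4 Applications to Bilevel Learning with Linear Predictors

Suppose each sample carries feature vectors $\mathsf u,\mathsf z$ of norm at most one, and

$$
f=\mathbb E_\xi f_0(\langle\mathsf u,x\rangle,\langle\mathsf z,y\rangle;\xi),\qquad g=\mathbb E_\phi\, g_0(\langle\mathsf u,x\rangle,\langle\mathsf z,y\rangle;\phi)+\tfrac\mu2\|y\|^2 .
$$

Let $f_0$ have uniformly bounded first and second derivatives. Let $g_0$ be convex in its second argument, with $\partial_2g_0$ and its first two derivatives uniformly bounded. One example is data reweighting, where $g_0$ is a logistic loss times a sigmoid weight and $f_0$ is a validation loss.

**Corollary 2.** *Under Assumption 4, R-AiPOD needs $O(\epsilon^{-1/2})$ projections in total if $h=0$. If $B=0$ and both $m$ and $\nabla m$ are Lipschitz, it needs $O(\epsilon^{-2/3})$. Neither bound depends on the dimensions or on the number of constraints.*

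*Proof.* Take $U^\top U=\frac12(\mathbb E_\xi\mathsf{uu}^\top+\mathbb E_\phi\mathsf{uu}^\top)$ and define $Z$ likewise. Both traces are at most one.

Put $\lambda(d)=|\langle\mathsf u,d_x\rangle|+|\langle\mathsf z,d_y\rangle|$, so that $\mathbb E\lambda(d)^2\le2|d|^2$. The three expressions involving $f$ and $G$ in Assumption 1 are at most a constant times $\mathbb E[\lambda(z-z')\lambda(d)]$ or $\mathbb E[\lambda(d)\lambda(0,v)]$. Cauchy–Schwarz gives the required bounds. Assumptions 2 and 3 are immediate.

Now apply Theorem 1 with $p=2$, replacing $U$ by $I$ in the second case. ∎

## 5 Conclusions

Reusing projections yields optimal counts that are polynomially smaller than the number of descent steps. For bounded trace the exponent is $1/2$ at each level, and a coupling constraint raises the LL exponent to $2/3$.

The method stores a constant number of vectors per projection and computes inner products with them. In federated learning those inner products require communication, so our bounds do not count communication rounds. We have not optimized the dependence on $\ell/\mu$. Our LL lower bounds use $U=I$, and it remains open whether small $r_x$ can further reduce the LL count.

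## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- R. Becker, R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 2001.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- M. Ehrhardt, S. Gazzola, S. Scott. Efficient gradient-based methods for bilevel learning via recycling Krylov subspaces. arXiv:2412.08264, 2024.
- H. Hamaguchi, N. Marumo, A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
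- K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. *ICML*, 2021.
- G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technion report, 2005.
- W. Ou. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
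- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- M. Parks, E. de Sturler, G. Mackey, D. Johnson, S. Maiti. Recycling Krylov subspaces for sequences of linear systems. *SIAM J. Sci. Comput.*, 2006.
- E. Qian, M. Grepl, K. Veroy, K. Willcox. A certified trust region reduced basis approach to PDE-constrained optimization. *SIAM J. Sci. Comput.*, 2017.
- M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. *NeurIPS*, 2021.
- Q. Xiao, H. Shen, W. Yin, T. Chen. Alternating implicit projected SGD and its efficient variants for equality-constrained bilevel optimization. arXiv:2211.07096, 2022.
- Y. Yang, P. Xiao, K. Ji. SimFBO: towards simple, flexible and communication-efficient federated bilevel learning. *NeurIPS*, 2023.
- Y. Yue, K. Meerbergen. Accelerating optimization of parametric linear systems by model order reduction. *SIAM J. Optim.*, 2013.

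## Appendix A Preliminaries

In Appendices A and B, $C$ denotes a constant depending only on $\ell,\mu,p$. Assumptions 1 and 2 imply that $G$ is monotone in $y$ and that $H$ is symmetric with $0\preceq H\preceq\ell I$.

### A.1 Proof of Lemma 1

We have $\Pi\mathcal Y(x)=\Pi m+\operatorname{Ran}(P\Pi)$ and $P\Pi m=0$. Hence $y_D$ is characterized by $(I-P\Pi)y_D=\Pi m$ and $P\Pi(\mu y_D+G_D)=0$. This is the first identity in (3). The implicit function theorem shows that $y_D$ is continuously differentiable.

Equations (2) say that $u_D$ minimizes the strongly convex quadratic

$$
\tfrac12\langle u,(\mu I+H)u\rangle+\langle\nabla_yf,u\rangle\quad\text{over }u\in\operatorname{Ran}(P\Pi). \tag{4}
$$

So $u_D$ is unique, $\|u_D\|\le\ell/\mu$ and $\|b_D\|\le C$.

The derivative of $y_D$ in a direction $d$ satisfies $\dot y=\Pi\nabla m\,d-\mu^{-1}P\Pi(\nabla_xG\,d+H\dot y)$. Taking the inner product with $b_D$ gives

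$$
\langle\nabla_yf+Hu_D,\dot y\rangle=\langle\Pi b_D,\nabla m\,d\rangle+\langle u_D,\nabla_xG\,d+H\dot y\rangle .
$$

Cancel $\langle u_D,H\dot y\rangle$ and apply the chain rule. ∎

### A.2 Proof of Lemma 2

We use two standard facts.

- The mean of a random vector with variance at most $\varsigma^2$ can be estimated within $\eta'$, with probability $1-\delta''$, from $O((1+\varsigma^2/\eta'^2)\log(2/\delta''))$ samples (Minsker, 2015).
- Consider a $\mu$-strongly convex, $(\mu+\ell)$-smooth function on an affine space. Gradient descent with stepsize $1/(\mu+\ell)$ and gradient errors at most $\eta'$ has distance to the minimizer at most $(\frac{\ell}{\mu+\ell})^t\operatorname{dist}_0+\eta'/\mu$ after $t$ steps.

Apply them first to $g(x,\cdot)$ on $\Pi\mathcal Y(x)$, starting from $\Pi m(x)$. The initial distance is at most $\|G(x,\Pi m(x))\|/\mu\le C(1+\|x-x^0\|)$. Logarithmically many steps therefore give $\|\hat y-y_D\|\le C\eta'$.

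Next apply them to (4) with its coefficients evaluated at $\hat y$, starting from $0$. The iterates stay bounded, so the sampled gradients have variance at most $C\sigma^2$. By Assumption 1, the minimizer is within $C\eta'$ of $u_D$.

Finally substitute the results into $G$, (2) and (3), and estimate the remaining expectations within $\eta'$. All errors are at most $C\eta'$. Take $\eta'=\eta/C$ and a union bound over the mean estimates. Only $P\Pi$, $\Pi m$ and $\Pi\nabla m$ were used, and the stored data determine them. ∎

## Appendix B Theoretical Analysis for R-AiPOD

### B.1 Supporting lemmas of Theorem 1

When $D$ is enlarged to $D^+$, the subspace $E=D^+\cap D^\perp$ is invariant. Call $\theta=\|Z\Pi_E\|\le1$ the *weight* of the enlargement.

**Lemma 3 (Orthogonality budget).** *The weights of all enlargements satisfy $\sum\theta^p\le r_y$. Orthonormal vectors $w_i$ satisfy $\sum\|Uw_i\|^p\le r_x$.*

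*Proof.* For a unit vector $w$, Jensen's inequality gives $\|Uw\|^p\le\langle w,(U^\top U)^{p/2}w\rangle$. The sum over an orthonormal family is at most $\operatorname{tr}(U^\top U)^{p/2}\le r_x$. For the first claim, choose in each nonzero $E$ a unit vector attaining $\theta$. These vectors are orthonormal. ∎

**Lemma 4 (Stability).** *Let $D\subset D'$ be invariant. Unprimed quantities refer to $(x,D)$ and primed ones to $(x',D')$. Put*

$$
v=(\Pi'-\Pi)(m-\mu^{-1}PG),\qquad w=(\Pi'-\Pi)b,\qquad \tau=\|U(x'-x)\|+\|Zv\|+\|ZPw\|.
$$

*Then, for all vectors $n$ and $d$,*

1. $|\langle G'-G,n\rangle|+|\langle b'-b,n\rangle|\le C\tau\|Zn\|$;
2. $|\langle\nabla F_{D'}(x')-\nabla F_D(x),d\rangle|\le C\big(\tau+(2-a)\|w\|\big)\|Ud\|$;
3. *if $x'=x$, then* $|F_{D'}(x)-F_D(x)|\le C\|v\|(\|w\|+\|Zv\|)$.

*Proof.* **Primal variable.** By (3),

$$
y'-y=\Pi'(m'-m)+v+e_1,\qquad e_1:=-\mu^{-1}P\Pi'(G'-G).
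$$

Monotonicity gives $\langle G(x',y')-G(x',y'-e_1),e_1\rangle\ge0$. Therefore

$$
\mu\|e_1\|^2=-\langle G'-G,e_1\rangle\le|\langle G(x',y'-e_1)-G(x,y),e_1\rangle|\le C\big(\|U(x'-x)\|+\|Zv\|\big)\|e_1\|.
$$

With $z=(x,y)$, it follows that

$$
|z'-z|\le C\big(\|U(x'-x)\|+\|Zv\|\big). \tag{5}
$$

Assumption 1 now gives the bound on $G'-G$.

**Adjoint variable.** By (2), $u'-u=e_2-\mu^{-1}Pw$, where $e_2:=-\mu^{-1}P\Pi'(b'-b)$. Also $b'-b=H'e_2+\beta$, where

$$
\beta=(\nabla_yf'-\nabla_yf)+(H'-H)u-\mu^{-1}H'Pw .
$$

Assumption 1, the symmetry of $H'-H$ and (5) give $|\langle\beta,n\rangle|\le C\tau\|Zn\|$. Since $H'\succeq0$,

$$
\mu\|e_2\|^2=-\langle b'-b,e_2\rangle\le C\tau\|e_2\|.
$$

Hence $\|e_2\|\le C\tau$ and $\|Z(u'-u)\|\le C\tau$. Part 1 follows.

**Gradient.** By (3), the inner product in part 2 equals

$$
\begin{aligned}
&\langle\nabla_xf'-\nabla_xf,d\rangle+\langle u'-u,\nabla_xG'd\rangle+\langle u,(\nabla_xG'-\nabla_xG)d\rangle\\
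&\quad+\langle\Pi'(b'-b)+w,\nabla m'd\rangle+\langle\Pi b,(\nabla m'-\nabla m)d\rangle .
\end{aligned}
$$

The contribution $\langle w,\nabla m'd\rangle$ is at most $\ell\|w\|\|Ud\|$ in absolute value, and it vanishes if $h=0$. Every other contribution is at most $C\tau\|Ud\|$.

**Value.** Let $x'=x$. The function $f(x,\cdot)+\langle u,G(x,\cdot)\rangle$ has gradient $b$ at $y$. By Assumption 1 and (5), its Taylor remainder at $y'$ is at most $C\|Zv\|^2$. Moreover,

$$
\langle b,y'-y\rangle=\langle b,v+e_1\rangle=\langle w,v\rangle+\langle u-\mu^{-1}Pw,G'-G\rangle .
$$

The terms $\langle u,G'-G\rangle$ cancel, leaving

$$
|f'-f|\le|\langle w,v\rangle|+\mu^{-1}|\langle Pw,G'-G\rangle|+C\|Zv\|^2 .
$$

Since $\|G'-G\|\le C\|Zv\|\le C\|v\|$, part 3 follows. ∎

Taking $D'=D$ gives a constant $L\ge1$ such that, for every invariant $D$,

$$
|\langle\nabla F_D(x')-\nabla F_D(x),d\rangle|\le L\|U(x'-x)\|\,\|Ud\|. \tag{6}
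$$

### B.2 Error of lower level

Until the end of Appendix B.4, assume that every call of Estimate is accurate. Define the *defect* of $(x,D)$ as

$$
\rho=\operatorname{dist}(m(x),D)+\operatorname{dist}(G_D(x),D)+\operatorname{dist}(b_D(x),D).
$$

Call $(x,D)$ *fresh* if $m(x)\in D$ and $\rho\le8\eta$. Refresh ends at a fresh pair, and it repeats only if $\rho>4\eta$.

**Lemma 5 (Error of the reduced problem).** *There is $C_0\ge1$, depending only on $\ell,\mu$, such that every fresh pair $(\bar x,D)$ satisfies*

$$
\|\hat d-\nabla F(\bar x)\|\le C_0\eta,\qquad |F(\bar x)-F_D(\bar x)|\le C_0\eta^2 .
$$

*If moreover $\|x-\bar x\|\le s$ with $s\ge\eta$, and $D$ is enlarged at $x$ with weight $\theta$, then*

$$
\|\nabla F(x)-\nabla F_D(x)\|\le C_0(\theta^as+\eta),\qquad |F(x)-F_D(x)|\le C_0(\theta^as+\eta)s .
$$

*Proof.* We use Lemma 4 with $x'=x$ and $D'=\mathbb R^{d_y}$. At $\bar x$ we have $\|v\|,\|w\|\le C\eta$, which gives the first claim.

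At $x$, the vector $G_D(x)$ is within $\eta$ of $D^+=D\oplus E$, and $\|\Pi_EG_D(\bar x)\|\le8\eta$. Hence $(I-\Pi)G_D(x)$ is within $9\eta$ of $\Pi_E(G_D(x)-G_D(\bar x))$. This vector has norm at most $C\theta s$, by part 1 of Lemma 4 applied to $(\bar x,D)$ and $(x,D)$. The same holds for $b_D$.

The vector $(I-\Pi)m(x)=(I-\Pi)(m(x)-m(\bar x))$ lies in $E$. It has norm at most $\ell s$, and it is zero if $h=0$.

So, up to errors $C\eta$, the residuals $v$ and $w$ lie in $E$ and have norms at most $C\theta^{a-1}s$ and $C\theta s$. As $PE\subset E$, we obtain

$$
\|Zv\|+\|ZPw\|+(2-a)\|w\|\le C(\theta^as+\eta),
$$

$$
\|v\|(\|w\|+\|Zv\|)\le C(\theta^{a-1}s+\eta)(\theta s+\eta)\le C(\theta^as+\eta)s .
$$

Parts 2 and 3 of Lemma 4 finish the proof. ∎

We now fix

$$
\alpha=\frac\zeta{16L},\qquad \eta=\min\Big\{\alpha,\frac\zeta{128C_0}\Big\}. \tag{7}
$$

The choice of $T$ gives

$$
r_yT^{p/a}\le CK/T\le CN_a(r_y). \tag{8}
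$$

**Lemma 6 (Cost of refreshing).** *The initial Refresh and the first $R$ rounds make at most $C(R+N_a(r_y)+\log(2/\epsilon))$ enlargements.*

*Proof.* Within one Refresh, let $\rho_0,\rho_1,\dots$ be the successive defects and $\theta_0,\theta_1,\dots$ the weights. Apply Lemma 4 to the subspaces before and after enlargement $i$. The vectors $v$ and $Pw$ lie in the added subspace and have norm at most $C\rho_i$. So $G_D$ and $b_D$ change by at most $C\theta_i\rho_i$.

Their old values are within $\eta$ of the enlarged subspace, which contains $m(x)$. Thus

$$
\rho_{i+1}\le C_*\theta_i\rho_i+2\eta
$$

for a constant $C_*$. If the first $j\ge1$ tests fail, then $\rho_{i+1}>4\eta$ for all $i<j$. Consequently $4\eta<\rho_0\prod_{i<j}2C_*\theta_i$.

Let $\Gamma=(2T)^{1/a}$. Take logarithms and use $\log t\le t^p$ with $t=2C_*\theta_i\Gamma$. This gives

$$
j\log\Gamma\le\log\frac{\rho_0}{4\eta}+(2C_*\Gamma)^p\sum_{i<j}\theta_i^p .
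$$

In particular Refresh terminates. For the initial Refresh, $\rho_0\le3\ell$. After a round, Lemma 4 gives $\rho_0\le8\eta+CT\alpha\le CT\eta$, so the logarithm on the right is at most $C\log\Gamma$.

Divide by $\log\Gamma\ge\frac12\log2$, sum over all calls, and apply Lemma 3 and (8). ∎

### B.3 Descent of upper level

Let $\theta$ be the weight of the first enlargement in a round. Call the round *heavy* if $C_0\theta^aT\alpha>\zeta/64$, and *light* otherwise.

**Lemma 7 (Descent).** *The algorithm makes at most $CK$ steps and at most $CN_a(r_y)$ heavy rounds. A light round with fewer than $T$ steps is the last round of its call of Descend.*

*Proof.* Before each step, $\|\Pi_V\hat d\|>\zeta/8$. By (6), the step decreases $F_D$ by at least

$$
\alpha(\zeta/8-\eta)-L\alpha^2/2\ge\alpha\zeta/16 .
$$

Suppose a round makes $n$ steps from $\bar x$ to $x$. Lemma 5 with $s=n\alpha\le T\alpha$ gives

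$$
F(x)-F(\bar x)\le s\Big(-\frac\zeta{16}+2C_0\eta+C_0\theta^aT\alpha\Big)\le-\frac{n\alpha\zeta}{32}+C_0\theta^aT^2\alpha^2\,\mathbf 1_{\rm heavy}. \tag{9}
$$

A heavy round has $\theta^{-a}\le CT$. Since $p\ge a$, Lemma 3 yields

$$
\#\{\text{heavy rounds}\}\le Cr_yT^{p/a},\qquad \sum_{\rm heavy}\theta^a\le Cr_yT^{p/a-1}.
$$

All iterates lie in $\mathcal X$. Summing (9) therefore bounds the number of steps by $C(K+r_yT^{p/a+1})$. Together with (8), this proves the first two claims.

A round with fewer than $T$ steps stops with $\|\Pi_V\hat d\|\le\zeta/8$. If it is light, Lemma 5 gives

$$
\|\Pi_V\nabla F(x)\|\le\zeta/8+\eta+\zeta/64+C_0\eta\le5\zeta/32 .
$$

After Refresh, $\|\Pi_V\hat d\|\le5\zeta/32+\zeta/128<\zeta/4$, so Descend returns. ∎

### B.4 Proof of Theorem 1

**UL projections.** Let $w_1,\dots,w_k$ be the normalized vectors $q$ used in line 4. They are orthonormal. Let $n_i$ be the number of steps made by Descend($\operatorname{span}w_i$).

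Before this call $\langle\hat d,w_i\rangle>\zeta/2$, and after it $|\langle\hat d,w_i\rangle|\le\zeta/4$. Both pairs are fresh, so $\langle\nabla F,w_i\rangle$ changes by at least $\zeta/8$. The displacement is parallel to $w_i$ and has length at most $n_i\alpha$. By (6) with $D=\mathbb R^{d_y}$, we get $Ln_i\alpha\|Uw_i\|^2\ge\zeta/8$, and hence $n_i\|Uw_i\|^2\ge1$.

Hölder's inequality and Lemmas 3 and 7 give

$$
k\le\sum_in_i^{\frac p{p+2}}\|Uw_i\|^{\frac{2p}{p+2}}\le(CK)^{\frac p{p+2}}r_x^{\frac2{p+2}}\le CN_2(r_x).
$$

The algorithm makes $k+1$ UL projections. If $B=0$ and $S=\mathbb R^{d_x}$, then $k=0$.

**LL projections.** Every round is heavy, has $T$ steps, or ends one of the $2k+1$ calls of Descend. By Lemma 7 and (8), there are at most $C(N_a(r_y)+k)$ rounds. Lemma 6 gives the stated count.

**Output.** At termination the pair is fresh, so $\|P_x\nabla F(x)\|\le\zeta/4+\zeta/2+\zeta/128<\sqrt\epsilon$.

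**Samples and probability.** A run with accurate estimates stops after at most $K'=C(K+\log(2/\epsilon))$ calls of Estimate. It also stays within $CK\alpha$ of $x^0$. Apply Lemma 2 with $\delta'=\delta/K'$ and take a union bound over the first $K'$ calls. ∎

## Appendix C Theoretical Analysis for the Lower Bounds

In this appendix $C$ denotes an absolute constant.

### C.1 The hard function

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define a cutoff, a wall and a ramp by

$$
\gamma(v)=\big(1-\psi(\|v\|-3)\big)v,\qquad W(v)=\int_0^{\|v\|}\psi(r-2)\,dr,\qquad \chi(\tau)=\int_0^\tau\psi(4r-1)\,dr .
$$

The cutoff is the identity for $\|v\|\le3$, and $\|\gamma(v)\|\le\min\{4,\|v\|\}$. The first two derivatives of $\gamma$ and $W$ are bounded independently of the dimension.

The variable is $X=(x_1,\dots,x_J,s,t)$, with $x_j\in\mathbb R^k$ and $s,t\in\mathbb R^n$. The hidden data are unit vectors $v_j\in\mathbb R^k$ and $q_j\in\mathbb R^n$, and an orthogonal matrix $M$. Put $\tau_0=1$ and $\tau_j=\langle v_j,\gamma(x_j)\rangle\in[-4,4]$. For $R\ge1$ define

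$$
\begin{aligned}
\omega_j&=\psi(4\tau_{j-1}-3)\;\psi\Big(1-\sum_{i\ge j}\psi(4\tau_i-2)\Big),\\
\Sigma&=\sum_{j=1}^J\omega_j\Big[40\langle q_j,\gamma(s)\rangle+\psi\big(2\langle Mq_j,\gamma(t)\rangle-1\big)(\tau_j+4)\Big],\\
\mathcal E(X)&=C_2\Big[W(s)+W(t)+\sum_{j=1}^JW(x_j)\Big]-C_1\sum_{j=1}^J\chi(\tau_j)-\Sigma,\\
\Phi(X,w)&=\mathcal E(X)-\langle\gamma(t),R\gamma(w/R)\rangle,\qquad \Phi_M(X)=\Phi(X,Ms).
\end{aligned}
$$

**Lemma 8.** *For suitable absolute constants $C_1,C_2$:*

1. $\|\nabla\mathcal E\|\le C\sqrt J$, $\|\nabla^2\mathcal E\|\le C$ *and* $\Phi_M(0)-\inf\Phi_M\le CJ$;
2. *if $\tau_J<1/2$, then* $\|\nabla\Phi_M(X)\|>1/4$.

*Proof.* **Part 1.** If $\omega_{j'}\ne0$ and $j<j'$, then $\tau_{j'-1}>3/4$, which forces $\omega_j=0$. Where $\omega_j$ vanishes, all its derivatives vanish too. So at most one term of $\Sigma$ contributes at each point.

For that term, $\varsigma=\sum_{i\ge j}\psi(4\tau_i-2)$ is less than one. Since $\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty\psi$, so $\|\nabla_\tau\varsigma\|\le C$. The Hessian of $\varsigma$ is diagonal and bounded. Hence $\Sigma$ and its first two derivatives in $(\tau,s,t)$ are bounded by an absolute constant $C'$. Set $C_1=C'+1$.

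Each $\tau_j$ and each wall depends on a single block, so the bounds on $\nabla\mathcal E$ and $\nabla^2\mathcal E$ follow. Finally $\Phi_M(0)=0$. Since $W(s)\ge\max\{0,\|s\|-3\}$, for $C_2\ge4$ we have $\Phi_M\ge C_2W(s)-4\|s\|-CJ\ge-12-CJ$.

**Part 2.** Suppose $\|\nabla\Phi_M(X)\|\le1/4$. Define the *force* on a block as minus the gradient, in that block, of all terms other than the walls.

The forces on $x_j$ and $s$ are bounded independently of $C_2$, whereas a wall has slope $C_2$ at norms $3$ and above. For large $C_2$ this gives $\|x_j\|,\|s\|<3$. The force on $t$ is then bounded too, so $\|t\|<3$. Thus all cutoffs equal the identity near $X$.

We use the following observation. Suppose the force on a block $z$ is within $\beta$ of $\lambda o$, where $o$ is a unit vector and $\lambda\ge2(\beta+1/4)$. Then $C_2\nabla W(z)$ is within $\beta+1/4$ of $\lambda o$. Since $\nabla W(z)$ is a nonnegative multiple of $z$ and vanishes for $\|z\|\le2$,

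$$
\|z\|>2,\qquad \sin\angle(z,o)\le\frac{\beta+1/4}\lambda,\qquad \langle z,o\rangle>\sqrt3 . \tag{10}
$$

The force on $x_j$ is $(C_1\chi'(\tau_j)+\partial_{\tau_j}\Sigma)v_j$. If $\tau_j\ge1/2$, its coefficient is at least one, and (10) gives $\tau_j>1$. So every $\tau_j$ with $j\ge1$ is below $1/2$ or above $1$.

Assume $\tau_J<1/2$. Let $j$ be the least index such that $\tau_i<1/2$ for all $i\ge j$. Near $X$ we have $\omega_j=1$, and all other gates vanish. Apply (10) three times.

- The force on $s$ is $40q_j+M^\top t$, with $\|t\|<3$. Hence $s$ is within $3\cdot3.25/40<1/4$ of $\lambda q_j$ for some $\lambda\ge1$.
- The force on $t$ is $Ms$ plus a nonnegative multiple of $Mq_j$. Hence $\langle Mq_j,t\rangle>1$.
- The force on $x_j$ is now $(C_1\chi'(\tau_j)+1)v_j$. Hence $\tau_j>1$.

The last conclusion contradicts the choice of $j$. ∎

### C.2 One link per projection

Draw $M$ from Haar measure and draw all $v_j,q_j$ uniformly and independently. A *matrix query* consists of at most three products with $M$ or $M^\top$.

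**Lemma 9.** *Let $k=\lceil C\log(QJ)\rceil$ and $n=\lceil C(J+k)\rceil$, with $C$ large. Suppose an algorithm evaluates $\mathcal E$ and its derivatives at no more than $Q$ points and makes fewer than $J$ matrix queries. With probability at least $9/10$, its output has $\tau_J<1/2$.*

*Proof.* Count the output as one more query point. *Stage $i$* is the period after exactly $i-1$ matrix queries, so $i\le J$.

Let $\mathcal E_i$ be $\mathcal E$ with $\tau_i,\dots,\tau_J$ and $\langle Mq_i,\gamma(t)\rangle$ replaced by zero. It depends only on $q_i$ and on $(v_j,q_j,Mq_j)_{j<i}$. It agrees with $\mathcal E$ near every point that satisfies

$$
\tau_j<1/4\ \text{ for all }j\ge i,\qquad \langle Mq_i,\gamma(t)\rangle<1/2. \tag{11}
$$

Consider the simulated run that answers with $\mathcal E_i$ in stage $i$ and answers matrix queries truthfully. If all its query points satisfy (11), it coincides with the true run and the conclusion holds.

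Let $\mathcal F_i$ be generated by the algorithm's seed, by $(v_j,q_j,Mq_j)_{j<i}$, and by the answers to the first $i-1$ matrix queries of the simulated run. The points of stage $i$ are functions of $\mathcal F_i$ and $q_i$. The vectors $q_i$ and $v_i,\dots,v_J$ are independent of $(\mathcal F_i,M)$.

The information in $\mathcal F_i$ involves at most $4J$ adaptive products with $M$ or $M^\top$. By invariance of Haar measure and induction over these products, $M$ is conditionally known on a subspace $V$ with $\dim V\le4J$. On $V^\perp$ it is a uniformly random isometry onto $(MV)^\perp$.

A uniform unit vector $o\in\mathbb R^l$ and a fixed $z$ with $\|z\|\le4$ satisfy $\Pr(\langle o,z\rangle\ge1/4)\le e^{-l/512}$ (Ball, 1997, Lemma 2.2). So each condition $\tau_j<1/4$ fails with probability at most $e^{-k/512}$.

Next, $\mathbb E\|\Pi_Vq_i\|\le\sqrt{4J/n}\le1/32$. Concentration on the sphere gives $\|\Pi_Vq_i\|\le1/16$, except with probability $2e^{-c'n}$ for an absolute $c'>0$. On this event, $M\Pi_Vq_i$ contributes at most $1/4$ to $\langle Mq_i,\gamma(t)\rangle$. The remaining part of $Mq_i$ has norm at most one and a uniform direction in $(MV)^\perp$. It contributes at least $1/4$ with probability at most $e^{-(n-4J)/512}$.

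The total failure probability is at most

$$
J(Q+1)\big(Je^{-k/512}+e^{-(n-4J)/512}\big)+2Je^{-c'n}\le1/10 .\qquad∎
$$

### C.3 Proof of Theorem 2

Let $J$ be the claimed lower bound; we may assume $J\ge1$. Set $x^0=0$ and

$$
\nu=C_3J/K,\qquad \varrho=8\sqrt\epsilon/\nu .
$$

Each instance below has variables $X$ and objective $\nu\varrho^2\Phi_M(X/\varrho)$ once the constraint is eliminated. By Lemma 8, the gap is at most $C\nu\varrho^2J=64C\Delta/C_3$. This is at most $\Delta$ for a large absolute $C_3$. Whenever $\tau_J(X/\varrho)<1/2$, the gradient in $X$ has norm above $2\sqrt\epsilon$. Since $J\le2c_0K$, a small $c_0$ ensures $\nu\le1$ and $J\le K$.

**Part 1.** Let $x=(X,w)$, $\mathcal X=\{w=Ms\}$, $R=1$ and $f=\nu\varrho^2\Phi(x/\varrho)$. Take the unconstrained lower level $g=y^2/2$.

Then $\|\nabla^2f\|\le C\nu$ and $\|\nabla f\|\le C\sqrt{\epsilon J}\le C$. So the assumptions hold with $U=\sqrt\nu I$ and $Z=0$. For small $c_0$, the effective rank is

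$$
\nu^{p/2}(Jk+3n)\le C(C_3J/K)^{p/2}J\log(QK)\le r .
$$

The parametrization $X\mapsto(X,Ms)$ of $\mathcal X$ has norm $\sqrt2$. Thus $\tau_J<1/2$ implies $\|P_x\nabla F\|^2>2\epsilon$. A UL projection maps $(s,w)$ to $\frac12(s+M^\top w,\ Ms+w)$ and fixes the other blocks, so it is one matrix query.

**Parts 2 and 3.** Let $x=X$, $B=0$, $c=0$, $U=I$ and $R=1/\nu$. Put $\lambda=\nu^{1/a}$ and $Z=\lambda I$.

- For $a=2$, take $y=(y_1,y_2)$, $A=[M,\,-I]$, $h=0$ and $g=\frac12\|y\|^2-2\sqrt\nu\langle y_1,s\rangle$. Then $y_2^*=\sqrt\nu\,Ms$.
- For $a=1$, take $y=y_2$, $A=M^\top$, $h(x)=-s$ and $g=\frac12\|y\|^2$. Then $y_2^*=Ms$.

In both cases $y_2^*=(\nu/\lambda)Ms$, and an LL projection is one matrix query. The maps $G$ and $m$ are linear and satisfy Assumption 1 with $\ell=2$. Define

$$
f(x,y)=\nu\varrho^2\,\Phi\Big(\frac x\varrho,\frac{\lambda y_2}{\nu\varrho}\Big).
$$

The Hessian blocks of $\Phi$ in $XX$, $Xw$ and $ww$ are bounded by $CR$, $C$ and $C/R$. Therefore

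$$
\|\nabla_{xx}f\|\le C,\qquad\|\nabla_{xy}f\|\le C\lambda,\qquad\|\nabla_{yy}f\|\le C\lambda^2,
$$

which is the smoothness required by Assumption 1. Also $\|\nabla f\|\le C(\sqrt{\epsilon J}+\varrho)$. Since $J\ge c_0N_a(r)/2\ge c_0\sqrt K/2$ and $\Delta\le1$, this is at most $C/c_0$.

Finally, $\log Q\le N_a(r)$ gives $n\le CN_a(r)$. For small $c_0$, the effective rank is at most

$$
2n\lambda^p\le CN_a(r)\big(C_3c_0N_a(r)/K\big)^{p/a}=C(C_3c_0)^{p/a}\,r\le r .
$$

Fix such a $c_0$, and then fix $\ell$.

**Conclusion.** In all three constructions $g,h,U,Z$ are independent of the hidden data, and a query to $f$ is simulated by one query to $\mathcal E$. By Lemmas 8 and 9, an algorithm that makes fewer than $J$ projections fails with probability at least $9/10$ on the random instance. It therefore fails with at least that probability on some fixed instance. ∎
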